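\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\QQ}{\mathbb{Q}}
\newcommand*{\calF}{\mathcal{F}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclarePairedDelimiter{\abs}{\vert}{\vert}
\newcommand*{\indbr}[1]{{\bf 1}_{\{#1\}}}

\title{Concentration of suprema of Hoeffding statistics out of equilibrium}
\author{Claude}
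\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a bounded differences inequality for the interchange process, valid on every weighted graph at every time. For weights $\alpha_1\ge\dots\ge\alpha_n$ its variance proxy is $\sum_k\alpha_k^2\log(ek)$, and this is optimal up to an absolute constant for every sequence of weights. In particular, the largest possible variance of a supremum of Hoeffding statistics with bounded entries is of order $n\log n$, against $n$ for a uniform permutation. The larger order occurs on almost every cubic graph.
\end{abstract}
\maketitle

\section{Preliminaries}
For a random permutation $\sigma$ of $[n]=\{1,\ldots,n\}$ and a set of matrices $R\subset[-1,1]^{n\times n}$, let
\begin{equation}\label{eq:S}
 S=\sup_{r\in R}\sum_{k=1}^n r_{k\sigma(k)},
 \qquad
 \Sigma_R^2=\sup_{r\in R}\sum_{k=1}^n r_{k\sigma(k)}^2 .
\end{equation}
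When $\sigma$ is uniform, Polaczyk~\cite[Proposition 4.1]{Pol} proved that
\begin{equation}\label{eq:Pol}
 \forall\;u\ge0\qquad
 \PP(S\ge\EE S+u)\le\exp\Bigl(-\min\Bigl(\frac{u}{32},\frac{u^2}{128\,\EE\Sigma_R^2}\Bigr)\Bigr).
\end{equation}
His proof treats the uniform law as the equilibrium of the interchange process. We ask about the process itself: \emph{if it runs on an arbitrary graph and is stopped at an arbitrary fixed time, is $S$ still concentrated at the scale $\sqrt n$?}

In the two cases on which~\cite{Pol} focuses, a single Hoeffding statistic and matrices with one repeated row, known results give a positive answer (see Remark~\ref{R:known}). We show that in general the answer is negative. There is nevertheless a bound independent of the graph and of the time, and the optimal scale is $\sqrt{n\log n}$.

\subsection{Organization of this paper}
Section~\ref{sec:upper} contains the concentration inequalities, and Section~\ref{sec:lower} the matching lower bounds. They rest on three propositions, which are proved in Section~\ref{sec:proofs}. Two standard arguments are written out in the Appendix.

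\subsection{Basic notation}
Let $S_n$ be the symmetric group and $\tau_{xy}$ the transposition of $x$ and $y$. We think of $\sigma(k)$ as the position of particle $k$. Given rates $c_{xy}\ge0$, the \emph{interchange process} $(\sigma_t)_{t\ge0}$ starts at the identity and jumps from $\sigma$ to $\tau_{xy}\circ\sigma$ at rate $c_{xy}$, for each $x<y$.

A \emph{swap network} is a random permutation of the form
\begin{equation}\label{eq:network}
 \sigma=\theta_N^{\eps_N}\circ\dots\circ\theta_1^{\eps_1},
\end{equation}
where the $\theta_s$ are deterministic transpositions and the $\eps_s$ are independent Bernoulli variables with means $p_s\in(0,1/2]$. We call $\sigma$ a \emph{stirring permutation} if its law is a limit of laws of swap networks. By the Lie--Trotter formula, $\sigma_t$ is a stirring permutation for all rates and all $t$. Hence so is a uniform permutation.

For weights $\alpha=(\alpha_k)\in[0,\infty)^n$, a function $f\colon S_n\to\RR$ is \emph{$\alpha$-Lipschitz} if
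\[
 \forall\;x,y\qquad \abs{f(x)-f(y)}\le d_\alpha(x,y):=\sum_{k=1}^n\alpha_k\indbr{x(k)\ne y(k)}.
\]
We always extend such $f$ to an $\alpha$-Lipschitz function on $[n]^n$ by $f(x)=\min_{y\in S_n}(f(y)+d_\alpha(x,y))$. When all weights equal $1$, we write $d_H$ for $d_\alpha$ and say that $f$ is $1$-Lipschitz.

We write $\Ent(g)=\EE g\log g-\EE g\log\EE g$. The Shannon entropy of $\sigma$ is denoted by $H(\sigma)$, and $\kl(q,p)$ is the relative entropy of the Bernoulli law with mean $q$ with respect to the one with mean $p$. The letters $c,C$ stand for positive absolute constants, which may change between occurrences.

\section{Stirring permutations -- concentration for suprema}\label{sec:upper}
Conjugation by a fixed permutation preserves the class of swap networks, so there is no loss in ordering the weights. Our main upper bound is as follows.

\begin{theorem}\label{T:upper}
Let $\sigma$ be a stirring permutation and let $f$ be $\alpha$-Lipschitz, where $\alpha_1\ge\dots\ge\alpha_n\ge0$ and $\alpha_1>0$. Set
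\[
 V(\alpha)=\sum_{k=1}^n\alpha_k^2\log(ek).
\]
Then $\log\EE e^{\lambda(f-\EE f)}\le11\lambda^2V(\alpha)$ for all $\lambda\in\RR$, and consequently
\[
 \forall\;u\ge0\qquad \PP(f\ge\EE f+u)\le\exp\Bigl(-\frac{u^2}{44V(\alpha)}\Bigr).
\]
\end{theorem}

For example, suppose that the matrices in $R\subset[-1,1]^{n\times n}$ vanish outside their first $m$ rows. Taking $\alpha_k=2\cdot\indbr{k\le m}$, we get a bound that does not involve $n$:
\begin{equation}\label{eq:m-rows}
 \forall\;u\ge0\qquad \PP(S\ge\EE S+u)\le\exp\Bigl(-\frac{u^2}{176\,m\log(em)}\Bigr).
\end{equation}

\begin{remark}\label{R:known}
The logarithm can be dropped in three known situations.
\begin{enumerate}
\item If $\sigma$ is uniform, the variance proxy is $C\sum_k\alpha_k^2$, by Maurey~\cite{Mau} for equal weights and Talagrand~\cite{Tal} in general.
\item If the $m$ nonzero rows of each matrix coincide, as in sampling without replacement, then $S$ is a function of the set $\sigma_t([m])$. This set performs the symmetric exclusion process, and Pemantle--Peres~\cite[Theorem 3.1 and Section 5.2]{PP} give the bound $\exp(-u^2/(8m))$ on every graph at every time. This is the closest predecessor of Theorem~\ref{T:upper}. It relies on the strong Rayleigh property, and concerns unlabelled particles.
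\item If $R$ consists of a single matrix, then every stirring permutation satisfies
\begin{equation}\label{eq:single}
 \forall\;u\ge0\qquad\PP(S\ge\EE S+u)\le\exp\Bigl(-\frac u4\log\Bigl(1+\frac{u}{\EE\Sigma_R^2}\Bigr)\Bigr),
\end{equation}
which has the form of~\cite[Theorem 3.1]{Pol}. This follows from the method of Carlen--Lieb--Loss~\cite{CLL}, in the finite-time form of Barthe--Cordero-Erausquin--Ledoux--Maurey~\cite{BCLM}. See Appendix~\ref{sec:single}.
\end{enumerate}
For a general $1$-Lipschitz function of $\sigma_t$, martingale or curvature arguments, cf.\ Joulin~\cite{Jou}, give a variance proxy proportional to the expected number of swaps $t\sum_{x<y}c_{xy}$. We know of no earlier nontrivial bound that is uniform in the rates and in $t$.
\end{remark}

For equal weights we also have a Bennett-type inequality, in which the entropy of $\sigma$ serves as the variance. Recall that $H(\sigma)\le\log n!$, and that $H(\sigma)=0$ only for deterministic $\sigma$.

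\begin{theorem}\label{T:Bennett}
Let $\sigma$ be a stirring permutation with $H(\sigma)>0$. Assume that $\abs{f(y\circ\tau_{ij})-f(y)}\le1$ for all $y,i,j$, as is the case for $f=S/4$. Then $\Var f\le H(\sigma)/2$ and
\[
 \forall\;u\ge0\qquad\PP(f\ge\EE f+u)\le\exp\Bigl(-\frac u2\log\Bigl(1+\frac{2u}{H(\sigma)}\Bigr)\Bigr).
\]
\end{theorem}

Both theorems pass to limits of laws on $S_n$, so in their proofs $\sigma$ is given by~\eqref{eq:network}. Let $\calF_s$ be generated by $\eps_1,\ldots,\eps_s$. Write $\sigma=\rho_s\theta_s^{\eps_s}\pi_{s-1}$, where $\pi_{s-1}$ and $\rho_s$ collect the earlier and the later factors. Define the $\calF_{s-1}$-measurable indices $i_s<j_s$ by $\pi_{s-1}^{-1}\theta_s\pi_{s-1}=\tau_{i_sj_s}$. These are the particles that meet at step $s$, and
\begin{equation}\label{eq:flip}
 \sigma=\rho_s\pi_{s-1}\tau_{i_sj_s}^{\eps_s}.
\end{equation}
For $a\in\{0,1\}$, let $\nu_s^a$ be the law of $\sigma$ given $\calF_{s-1}$ and $\eps_s=a$, and put $\nu_s=(1-p_s)\nu_s^0+p_s\nu_s^1$. By~\eqref{eq:flip}, the involution $y\mapsto y\tau_{i_sj_s}$ exchanges $\nu_s^0$ and $\nu_s^1$. Therefore, for every $g\colon S_n\to\RR$,
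\begin{equation}\label{eq:antisym}
 \nu_s^1(g)-\nu_s^0(g)=\frac12\sum_{y\in S_n}\bigl(g(y)-g(y\tau_{i_sj_s})\bigr)\bigl(\nu_s^1(y)-\nu_s^0(y)\bigr).
\end{equation}
Thus a swap can influence a Lipschitz function only to the extent that it can be detected from $\sigma$. We measure this by an entropy increment, a device familiar from random walks on groups, cf.~\cite{EK,BDKY}.

\begin{proof}[Proof of Theorem~\ref{T:Bennett}]
The total variation distance $\delta_s$ between $\nu_s^0$ and $\nu_s^1$ equals that between the laws of $\rho_s$ and $\rho_s\theta_s$, so it is deterministic. The distances from $\nu_s$ to $\nu_s^1$ and to $\nu_s^0$ are $(1-p_s)\delta_s$ and $p_s\delta_s$. Since $\sigma$ is a function of $(\eps_s)$, the chain rule for mutual information and Pinsker's inequality give
\[
 H(\sigma)=\sum_s I(\eps_s;\sigma\mid\calF_{s-1})
 \ge2\sum_s\bigl(p_s(1-p_s)^2+(1-p_s)p_s^2\bigr)\delta_s^2
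 =2\sum_sp_s(1-p_s)\delta_s^2.
\]
The increments of the martingale $\EE[f\mid\calF_s]$ are $(\eps_s-p_s)(\nu_s^1(f)-\nu_s^0(f))$. By~\eqref{eq:antisym}, they are bounded by $1$ and have conditional variances at most $p_s(1-p_s)\delta_s^2$. Hence $\Var f\le H(\sigma)/2$ and
\[
 \forall\;\lambda\ge0\qquad\log\EE e^{\lambda(f-\EE f)}\le\tfrac12H(\sigma)(e^\lambda-1-\lambda).
\]
It remains to use the Chernoff bound and the inequality $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$.
\end{proof}

For unequal weights we need the next estimate, proved in Section~\ref{sec:proofs}.

\begin{proposition}\label{P:entropy}
Let $\sigma$ be a swap network and let $f$ be $\alpha$-Lipschitz with $1/5\ge\alpha_1\ge\dots\ge\alpha_n\ge0$. Then
\[
 \Ent(e^f)\le11V(\alpha)\,\EE e^f.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Replacing $f$ by $-f$ if necessary, take $\lambda>0$. Let $m$ be the number of indices with $\lambda\alpha_k>1/5$, and let $\tilde f$ be the minimum of $f$ over its first $m$ coordinates. Then
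\[
 0\le\lambda(f-\tilde f)\le\lambda\sum_{k\le m}\alpha_k\le5\lambda^2\sum_{k\le m}\alpha_k^2.
\]
The function $\tilde f$ is Lipschitz for the weights $(0,\ldots,0,\alpha_{m+1},\ldots,\alpha_n)$. After reordering them, Proposition~\ref{P:entropy} yields
\[
 \forall\;\beta\in(0,\lambda]\qquad
 \frac{d}{d\beta}\frac{\log\EE e^{\beta\tilde f}}{\beta}
 =\frac{\Ent(e^{\beta\tilde f})}{\beta^2\EE e^{\beta\tilde f}}
 \le11\sum_{k>m}\alpha_k^2\log(ek).
\]
Integrating over $\beta$, as in the Herbst argument, we obtain
\[
 \log\EE e^{\lambda(f-\EE f)}\le5\lambda^2\sum_{k\le m}\alpha_k^2+11\lambda^2\sum_{k>m}\alpha_k^2\log(ek)\le11\lambda^2V(\alpha).
\]
The tail estimate is the Chernoff bound.
\end{proof}

\section{Random cubic graphs -- the logarithm is necessary}\label{sec:lower}

\begin{theorem}\label{T:cubic}
Let $n$ be even and let $G$ be a uniformly chosen $3$-regular graph on $[n]$. With probability tending to one as $n\to\infty$, the graph $G$ has the following property. There is a finite set $R\subset[-1,1]^{n\times n}$ such that the function $S$ in~\eqref{eq:S} is $1$-Lipschitz and the interchange process with rate $1$ on each edge of $G$ satisfies
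\[
 \forall\;t\in[2,c\log n]\qquad\Var S(\sigma_t)\ge c\,nt.
\]
\end{theorem}

It follows that Theorem~\ref{T:upper} is optimal for each sequence of weights separately.

\begin{theorem}\label{T:sharp}
For all $n\ge2$ and $\alpha_1\ge\dots\ge\alpha_n\ge0$,
\[
 c\,V(\alpha)\le\sup\Var f(\sigma_t)\le22\,V(\alpha),
\]
where the supremum runs over all rates $(c_{xy})$, all $t\ge0$ and all $\alpha$-Lipschitz functions $f$.
\end{theorem}

\begin{remark}
Take $t=c\log n$ in Theorem~\ref{T:cubic}. Theorem~\ref{T:upper} gives $\EE(S-\EE S)^4\le C(n\log n)^2$. By H\"older's inequality, $\EE(S-\EE S)_+=\frac12\EE\abs{S-\EE S}\ge c\sqrt{n\log n}$, and then by the Paley--Zygmund inequality
\[
 \PP\bigl(S\ge\EE S+c\sqrt{n\log n}\bigr)\ge c.
\]
Since $\Sigma_R^2\le n$, no choice of absolute constants makes~\eqref{eq:Pol} valid out of equilibrium. The same holds for the inequalities of Maurey and Talagrand, and for a labelled version of the Pemantle--Peres inequality. The effect is temporary, because on a connected graph the variance returns to $O(n)$ as $t\to\infty$. We do not know whether~\eqref{eq:Pol} holds for all stirring permutations once its exponent is divided by $C\log n$.
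\end{remark}

The example is built by counting left turns minus right turns along the paths of all particles. Fix a cyclic order of the three edges at every vertex of $G$. A path is \emph{reduced} if it never immediately retraces an edge. For a reduced path $(x,y,z)$, the \emph{turn} at $y$ is $+1$ if $yz$ follows $yx$ in the order at $y$, and $-1$ otherwise. For a reduced path $\gamma$, let $w(\gamma)$ be the sum of its turns. Reversing $\gamma$ changes the sign of $w(\gamma)$, and the two ways to continue a nontrivial path give opposite turns. This is a counting quasimorphism in the sense of Brooks~\cite{Bro}, essentially the Rademacher function of the modular group, cf.~\cite{BG}.

A finite sequence of swaps along edges of $G$ moves each particle along a path. Erasing all backtracks gives a family $\Gamma=(\gamma_k)_{k\in[n]}$ of reduced paths, which we call a \emph{history}. Let $\sigma_\Gamma(k)$ be the endpoint of $\gamma_k$, and set
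\[
 T(\Gamma)=\sum_{k=1}^nw(\gamma_k).
\]
We write $\Gamma_t$ for the history of the interchange process at time $t$.

Put $L=\lfloor\frac1{20}\log_2n\rfloor$. A history is \emph{short} if all its paths have length at most $L$, and a cycle is \emph{short} if its length is at most $2L$. A vertex is \emph{bad} if it lies within distance $L$ of a short cycle, and \emph{good} otherwise. The \emph{cycle rank} of a graph is the number of edges outside a maximal forest. The following first moment estimate is proved in Appendix~\ref{sec:graph}.

\begin{lemma}\label{L:graph}
With probability tending to one,
\begin{enumerate}
\item[(a)] $G$ has at most $3n^{1/4}$ bad vertices;
\item[(b)] every subgraph of $G$ with $m\le n^{3/4}$ edges and no short cycle has cycle rank at most $9m/L$.
\end{enumerate}
\end{lemma}

In the next two propositions, proved in Section~\ref{sec:proofs}, $n$ is large and $G$ is a fixed cubic graph satisfying (a) and (b). A single term of $T$ can be of order $\log n$. The first proposition says that moving a particle nevertheless costs only a constant.

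\begin{proposition}\label{P:Lipschitz}
If $\Gamma,\Gamma'$ are short histories and $d_H(\sigma_\Gamma,\sigma_{\Gamma'})\le n^{2/3}$, then
\[
 \abs{T(\Gamma)-T(\Gamma')}\le96\,d_H(\sigma_\Gamma,\sigma_{\Gamma'})+12Ln^{1/4}.
\]
\end{proposition}

\begin{proposition}\label{P:variance}
For all $t\ge2$,
\[
 \EE T(\Gamma_t)=0,\qquad\EE T(\Gamma_t)^2\ge c\,nt,\qquad\EE T(\Gamma_t)^4\le C(nt)^2.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:cubic}]
Let $\bar T=\max(-n^{2/3},\min(T,n^{2/3}))$ and $\eta=12Ln^{1/4}$. For all short histories,
\begin{equation}\label{eq:coarse}
 \abs{\bar T(\Gamma)-\bar T(\Gamma')}\le96\,d_H(\sigma_\Gamma,\sigma_{\Gamma'})+\eta.
\end{equation}
Indeed, this follows from Proposition~\ref{P:Lipschitz} if the distance is at most $n^{2/3}$, and is trivial otherwise. Let $R$ consist of the matrices
\[
 r^\Gamma_{kx}=\frac12+\frac{\bar T(\Gamma)}{96n}-\indbr{x\ne\sigma_\Gamma(k)}\in[-1,1],
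\]
one for each short history $\Gamma$. Then $S=n/2+F$, where
\[
 F(y)=\max_{\Gamma\text{ short}}\Bigl(\frac{\bar T(\Gamma)}{96}-d_H(y,\sigma_\Gamma)\Bigr).
\]
The function $F$ is $1$-Lipschitz and $\abs F\le2n$. By~\eqref{eq:coarse}, we have $0\le96F(\sigma_\Gamma)-\bar T(\Gamma)\le\eta$ whenever $\Gamma$ is short.

The number of jumps of a particle up to time $t$ is Poisson with mean $3t$. Hence $\Gamma_t$ fails to be short with probability at most $n(3et/L)^L$, which is at most $n^{-4}$ for $t\le c\log n$ and $c$ small enough. Moreover, $(T-\bar T)^2\le n^{-4/3}T^4$. Using the fourth moment bound of Proposition~\ref{P:variance}, we get, uniformly in $t\in[2,c\log n]$,
\[
 \|96F(\sigma_t)-T(\Gamma_t)\|_{L^2}\le\eta+Cn\cdot n^{-2}+Cn^{1/3}t=o(\sqrt n).
\]
The standard deviation of $T(\Gamma_t)$ is at least $c\sqrt{nt}$, so the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
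The upper bound is the limit $\lambda\to0$ in Theorem~\ref{T:upper}. For the lower bound, fix a large absolute constant $l_0$ and consider the blocks $B_l=\{2^{l-1}+1,\ldots,2^l\}$ for $l_0\le l\le\log_2n$. By Theorem~\ref{T:cubic} and a change of time scale, each block carries rates and a $1$-Lipschitz function $F_l$ whose variance at time $1$ is at least $c\,l2^l$. Extend $F_l$ to a $1$-Lipschitz function on $[n]^{B_l}$. Put $c_{12}=1$ and let all remaining rates vanish. The function
\[
 f(y)=\alpha_1\indbr{y(1)=1}+\sum_l\alpha_{2^l}F_l(y|_{B_l})
\]
is $\alpha$-Lipschitz, and its terms are independent at $y=\sigma_1$. Thus
\[
 \Var f(\sigma_1)\ge c\alpha_1^2+c\sum_l\alpha_{2^l}^2\,l2^l\ge c\,V(\alpha).
\]
In the last step, $\alpha_1^2$ accounts for the indices $k<2^{l_0}$ and the $l$-th summand for $2^l\le k<2^{l+1}$.
\end{proof}

\section{Proofs of Propositions~\ref{P:entropy}, \ref{P:Lipschitz} and~\ref{P:variance}}\label{sec:proofs}

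In the first proof we tilt the law of the swaps and compute the entropy step by step, as Lehec~\cite{Leh} does for Brownian motion. The cost of each meeting splits in two. The particle with the larger weight contributes an increment of a bounded martingale. Only the smaller weight multiplies the information that $\sigma$ carries about the swap.

\begin{proof}[Proof of Proposition~\ref{P:entropy}]
We keep the notation of~\eqref{eq:flip} and~\eqref{eq:antisym}. Assume that $\EE e^f=1$, and set $d\QQ=e^{f(\sigma)}d\PP$ and $D=\Ent(e^f)$. Write $\EE_s=\EE_\QQ[\,\cdot\mid\calF_{s-1}]$ and $q_s=\EE_s\eps_s$. By the chain rule for relative entropy,
\begin{equation}\label{eq:chain}
 D=\sum_s\EE_\QQ\kl(q_s,p_s).
\end{equation}
Under $\QQ$, the law of $\sigma$ given $\calF_{s-1}$ is $e^f\nu_s/\nu_s(e^f)$. A transposition changes $f$ by at most $2/5$, so
\begin{equation}\label{eq:q}
 q_s=p_s\frac{\nu_s^1(e^f)}{\nu_s(e^f)}\le e^{2/5}p_s\le\frac32p_s.
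\end{equation}
For $y$ in the support of $\nu_s$, define
\[
 b_s(y)=\PP(\eps_s=1\mid\calF_{s-1},\sigma=y)=p_s+p_s(1-p_s)\frac{\nu_s^1(y)-\nu_s^0(y)}{\nu_s(y)},
\]
and put $\kappa_s=\EE_s\kl(b_s(\sigma),p_s)$. Note that $\EE_sb_s(\sigma)=q_s$.

\emph{Step 1: meetings among the first $k$ particles.} We claim that
\begin{equation}\label{eq:budget}
 \forall\;k\in[n]\qquad\sum_s\EE_\QQ\bigl[\indbr{j_s\le k}\kappa_s\bigr]\le D+\log k!.
\end{equation}
Fix $y$ with $\PP(\sigma=y)>0$. Let $\PP_y$ be $\PP$ conditioned on $\sigma=y$, and let $\PP'_y$ be $\PP$ conditioned on $\sigma(l)=y(l)$ for all $l>k$. The relative entropy of $\PP_y$ with respect to $\PP'_y$ is $\psi(y)=-\log\PP'_y(\sigma=y)$. On the event $\{j_s\le k\}$, formula~\eqref{eq:flip} shows that $(\sigma(l))_{l>k}$ is independent of $\eps_s$ given $\calF_{s-1}$. On this event, therefore, $\PP'_y(\eps_s=1\mid\calF_{s-1})=p_s$. We apply the chain rule and discard the other terms, which are nonnegative:
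\[
 \psi(y)\ge\sum_s\EE_{\PP_y}\bigl[\indbr{j_s\le k}\kl(b_s(y),p_s)\bigr].
\]
Since $\QQ(\,\cdot\mid\sigma=y)=\PP_y$, the left side of~\eqref{eq:budget} is at most $\EE_\QQ\psi(\sigma)$. By the variational formula for entropy, $\EE_\QQ\psi(\sigma)\le D+\log\EE e^{\psi(\sigma)}$. Given $(\sigma(l))_{l>k}$, the conditional $\PP$-expectation of $e^{\psi(\sigma)}$ is the number of possible values of $\sigma$, which is at most $k!$. This proves~\eqref{eq:budget}.

Multiply~\eqref{eq:budget} by $\alpha_k^2-\alpha_{k+1}^2\ge0$, where $\alpha_{n+1}=0$, and sum over $k$. The result is
\begin{equation}\label{eq:light}
 \sum_s\EE_\QQ\bigl[\alpha_{j_s}^2\kappa_s\bigr]\le\alpha_1^2D+\sum_k\alpha_k^2\log k.
\end{equation}

\emph{Step 2: one martingale for each particle.} Let $f^i$ be the minimum of $f$ over its $i$-th coordinate, and set
\[
 W^i=e^{f^i(\sigma)-f(\sigma)},\qquad U_s^i=\EE_\QQ[W^i\mid\calF_s],\qquad v_s^i=\EE_s(U_s^i-U_{s-1}^i)^2.
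\]
As $W^i$ takes values in $[e^{-\alpha_i},1]$, orthogonality of martingale increments gives
\begin{equation}\label{eq:heavy}
 \sum_s\EE_\QQ v_s^{i_s}\le\sum_{i=1}^n\Var_\QQ W^i\le\frac14\sum_{i=1}^n\alpha_i^2.
\end{equation}

\emph{Step 3: a single swap.} Condition on $\calF_{s-1}$, and drop the index $s$ from $i_s,j_s,p_s,q_s$. The function $f^i$ is $\alpha$-Lipschitz and does not depend on coordinate $i$, so $\abs{f^i(y)-f^i(y\tau_{ij})}\le\alpha_j$. Apply~\eqref{eq:antisym} to $g=e^{f^i}$ and use $\abs{e^a-e^b}\le\frac12\abs{a-b}(e^a+e^b)$. Since $\abs{\nu_s^1-\nu_s^0}$ is invariant under $y\mapsto y\tau_{ij}$ and $f^i\le f$, we get
\[
 \abs[\big]{\nu_s^1(e^{f^i})-\nu_s^0(e^{f^i})}\le\frac{\alpha_j}2\sum_ye^{f(y)}\abs{\nu_s^1(y)-\nu_s^0(y)}.
\]
After multiplication by $p(1-p)/\nu_s(e^f)$, this reads
\[
 \abs[\big]{\EE_s[(\eps_s-p)W^i]}\le\frac{\alpha_j}2\,\EE_s\abs{b_s(\sigma)-p}.
\]
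Taylor's formula gives $(b-p)^2\le2(b+p)\kl(b,p)$ for $b\in[0,1]$. By the Cauchy--Schwarz inequality and~\eqref{eq:q},
\[
 \EE_s\abs{b_s(\sigma)-p}\le\sqrt{2(q+p)\kappa_s}\le\sqrt{5p\kappa_s}.
\]
On the other hand,
\[
 \EE_s[(\eps_s-p)W^i]=(q-p)U_{s-1}^i+\EE_s\bigl[\eps_s(U_s^i-U_{s-1}^i)\bigr],
\]
where $U_{s-1}^i\ge e^{-1/5}$ and the last term is at most $\sqrt{qv_s^i}$ in absolute value. Consequently,
\[
 (q-p)^2\le2e^{2/5}\Bigl(\frac54p\,\alpha_j^2\kappa_s+\frac32p\,v_s^i\Bigr),
 \qquad
 \kl(q,p)\le\frac{(q-p)^2}{p(1-p)}\le\frac{15}2\alpha_j^2\kappa_s+9v_s^i.
\]
Insert this in~\eqref{eq:chain}, and use~\eqref{eq:light}, \eqref{eq:heavy} and $\alpha_1^2\le1/25$:
\[
 D\le\frac3{10}D+\frac{15}2\sum_k\alpha_k^2\log k+\frac94\sum_k\alpha_k^2\le\frac3{10}D+\frac{15}2V(\alpha).
\]
Hence $D\le\frac{75}7V(\alpha)\le11V(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Lipschitz}]
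Let $\omega$ be an antisymmetric function on the oriented edges of $G$, and let $\omega(\gamma)$ be its sum along a path $\gamma$. A swap sends two particles across one edge in opposite directions, and erasing a backtrack does not change $\omega(\gamma)$. Hence $\sum_k\omega(\gamma_k)=0$ for every history, that is,
\begin{equation}\label{eq:flux}
 T(\Gamma)=\sum_k\bigl(w(\gamma_k)-\omega(\gamma_k)\bigr).
\end{equation}
We will choose $\omega$ close to $w$ on the paths where $\Gamma$ and $\Gamma'$ differ.

Put $d=d_H(\sigma_\Gamma,\sigma_{\Gamma'})$, and let $A$ be the set of good $k$ with $\gamma_k\ne\gamma'_k$. Two distinct reduced paths of length at most $L$ with the same ends contain a short cycle in their union. Thus $\sigma_\Gamma(k)\ne\sigma_{\Gamma'}(k)$ for $k\in A$, and $\abs A\le d$. Let $\ell(e)$ be the total number of traversals of an edge $e$ by the paths $\gamma_k,\gamma_k'$, $k\in A$. These paths avoid all short cycles, and $\sum_e\ell(e)\le2dL\le n^{3/4}$.

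Scan the edges with $\ell(e)\ge1$ in order of decreasing $\ell(e)$, and keep an edge unless it closes a cycle with those already kept. The resulting forest $\Phi$ contains a maximal forest of $E_h=\{e\colon\ell(e)\ge h\}$ for every integer $h\ge1$. By Lemma~\ref{L:graph}(b),
\begin{equation}\label{eq:off}
 \sum_{e\notin\Phi}\ell(e)=\sum_{h\ge1}\abs{E_h\setminus\Phi}\le\frac9L\sum_{h\ge1}\abs{E_h}\le18d.
\end{equation}

Root each tree of $\Phi$, and let $\phi(x)$ be the value of $w$ on the path in $\Phi$ from the root to $x$. Set $\omega(x,y)=\phi(y)-\phi(x)$ on the edges of $\Phi$ and $\omega=0$ elsewhere, so that $\abs\omega\le1$.

Let $\gamma$ be a reduced path in $\Phi$ from $x$ to $y$, and let $z$ be its vertex closest to the root. Denote by $w_x,w_y$ the values of $w$ on the paths from $z$ to $x$ and to $y$. Each of the three numbers
\[
 \phi(x)-\phi(z)-w_x,\qquad\phi(y)-\phi(z)-w_y,\qquad w(\gamma)+w_x-w_y
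\]
is either zero or a single turn at $z$. Therefore $\abs{w(\gamma)-\omega(\gamma)}\le3$.

A reduced path with $m$ steps outside $\Phi$ splits into $m+1$ possibly trivial paths in $\Phi$, and at most $2m$ of its turns are not interior to these pieces. For such a path, $\abs{w(\gamma)-\omega(\gamma)}\le3+5m$.

Now subtract the identities~\eqref{eq:flux} for $\Gamma$ and $\Gamma'$. The good indices outside $A$ cancel. By~\eqref{eq:off}, the indices in $A$ contribute at most $3\cdot2d+5\cdot18d=96d$. Each bad index contributes at most $4L$, and there are at most $3n^{1/4}$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:variance}]
Each particle performs the simple random walk that crosses every incident edge at rate $1$. Given a reduced path $\gamma$, continue it by such a walk for time $r$, reduce the result, and let $h_r(\gamma)$ be the expectation of $w$. We first compute $h_r$.

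Lift $\gamma$ to the $3$-regular tree covering $G$, where it runs from $o$ to $z$. Let $Y$ be the endpoint of the walk from $z$, and $K$ its distance from $z$. Given $K$, the point $Y$ is uniform on the corresponding sphere. A vertex $v\ne o$ has two branches pointing away from $o$. It contributes $+1$ to $w$ if $Y$ lies in one of them, $-1$ if $Y$ lies in the other, and $0$ otherwise. Unless $v$ is interior to $\gamma$, neither branch contains $z$, and the expected contribution vanishes by symmetry.

If $v$ is interior to $\gamma$ and at distance $k$ from $z$, then the probability of the branch containing $z$ minus the probability of the other branch is
\[
 a_k=1-\frac{\PP(K\ge k)}{3\cdot2^{k-1}}-\frac{\PP(K\ge k+1)}{3\cdot2^k}.
\]
Thus $h_r(\gamma)=\sum_ka_k\xi_k$, where $\xi_1,\xi_2,\ldots$ are the turns of $\gamma$ listed from its end. With $a_0=0$, the sequence $(a_k)$ is nondecreasing and $1-2^{-k}\le a_k\le1$. If $\gamma^-$ is $\gamma$ without its last step, then $h_r(\gamma)-h_r(\gamma^-)=\sum_k(a_k-a_{k-1})\xi_k$. It follows that
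\begin{equation}\label{eq:step}
 \abs{h_r(\gamma)-h_r(\gamma^-)}\le1,
 \qquad\text{and}\qquad
 h_r(\gamma)-h_r(\gamma^-)\ge2a_2-1\ge\tfrac12\quad\text{if }\xi_1=\xi_2=1.
\end{equation}

Realize the process by independent Poisson clocks on the edges, and write $\Gamma_s=(\gamma_k(s))$. The conditional expectation of $T(\Gamma_t)$ given the clocks up to time $s$ is the martingale
\[
 M_s=\sum_kh_{t-s}(\gamma_k(s)),\qquad M_0=0.
\]
It has finite variation and jumps only when a clock rings, by at most $2$. The number of rings is Poisson with mean $3nt/2$, so the Burkholder--Davis--Gundy inequality gives $\EE M_t^4\le C(nt)^2$. Moreover,
\begin{equation}\label{eq:bracket}
 \EE M_t^2=\int_0^t\sum_e\EE\Delta_e(s)^2\,ds,
\end{equation}
where $\Delta_e(s)$ is the jump that a ring of $e$ at time $s$ would cause.

Fix $s\in[1,t]$ and an edge $e=xy$ with good endpoints. Choose reduced paths $(x_2,x_1,x,y)$ and $(y_2,y_1,y,x)$ all of whose turns equal $+1$. The six vertices involved are distinct. The trajectory of the particle located at $x_2$ at time $s-1$, read backwards, is a simple random walk from $x_2$. By the symmetry of the covering tree, its reduced path ends with the step from $x_1$ to $x_2$ with probability at most $1/3$. The same holds for $y_1,y_2$. With probability at least $1/3$, neither event occurs.

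At most $13$ edges meet the six vertices. Independently of the past, with probability at least $e^{-13}/16$, their only rings during $(s-1,s)$ are one ring of each of $x_2x_1$ and $y_2y_1$ in the first half of this interval, and one ring of each of $x_1x$ and $y_1y$ in the second half.

If all this happens, the reduced paths of the particles at $x$ and $y$ at time $s$ end with $(x_2,x_1,x)$ and $(y_2,y_1,y)$. Then $\Delta_e(s)\ge1$ by~\eqref{eq:step}. Hence $\EE\Delta_e(s)^2\ge e^{-13}/48$. By Lemma~\ref{L:graph}(a), at least $n$ edges have good endpoints, so~\eqref{eq:bracket} gives $\EE M_t^2\ge c\,n(t-1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} J.~Barge and \'E.~Ghys, \emph{Cocycles d'Euler et de Maslov}, Math. Ann. \textbf{294} (1992), 235--265.
\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux, and B.~Maurey, \emph{Correlation and Brascamp--Lieb inequalities for Markov semigroups}, Int. Math. Res. Not. (2011), no.~10, 2177--2216.
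\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, \emph{Disorder, entropy and harmonic functions}, Ann. Probab. \textbf{43} (2015), 2332--2373.
\bibitem{Bol} B.~Bollob\'as, \emph{A probabilistic proof of an asymptotic formula for the number of labelled regular graphs}, European J. Combin. \textbf{1} (1980), 311--316.
\bibitem{Bro} R.~Brooks, \emph{Some remarks on bounded cohomology}, Riemann surfaces and related topics, Ann. of Math. Stud., vol.~97, Princeton Univ. Press, 1981, pp.~53--63.
\bibitem{CLL} E.~Carlen, E.~H. Lieb, and M.~Loss, \emph{An inequality of Hadamard type for permanents}, Methods Appl. Anal. \textbf{13} (2006), 1--17.
\bibitem{EK} A.~Erschler and A.~Karlsson, \emph{Homomorphisms to $\RR$ constructed from random walks}, Ann. Inst. Fourier \textbf{60} (2010), 2095--2113.
\bibitem{Jou} A.~Joulin, \emph{Poisson-type deviation inequalities for curved continuous-time Markov chains}, Bernoulli \textbf{13} (2007), 782--798.
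\bibitem{Leh} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013), 885--899.
\bibitem{Mau} B.~Maurey, \emph{Construction de suites sym\'etriques}, C. R. Acad. Sci. Paris S\'er. A-B \textbf{288} (1979), A679--A681.
\bibitem{PP} R.~Pemantle and Y.~Peres, \emph{Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures}, Combin. Probab. Comput. \textbf{23} (2014), 140--160.
\bibitem{Pol} B.~Polaczyk, \emph{Concentration bounds for sampling without replacement and Hoeffding statistics}, arXiv:2301.03096 (2023).
\bibitem{Tal} M.~Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. IH\'ES \textbf{81} (1995), 73--205.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{L:graph}}\label{sec:graph}
We may generate $G$ by a uniform pairing of $3n$ half-edges. Indeed, the resulting multigraph is simple with probability bounded away from zero, and is uniform on that event~\cite{Bol}.

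For $k\le2L$ and large $n$, the expected number of $k$-cycles is at most $(6n)^k/(2k(3n-2k)^k)\le2^k/k$. The expected number of vertices on short cycles is therefore at most $2^{2L+1}\le2n^{1/10}$. With probability tending to one, there are at most $n^{1/5}$ of them. A ball of radius $L$ has at most $3n^{1/20}$ vertices, and (a) follows.

For (b), fix $v$ with $v+2\le n^{4/5}$. A subtree with $v$ vertices can be encoded by a root and a binary word of length $2v+1$: one examines half-edges in breadth-first order, and the word says whose partners are to be revealed. Fix a root and a word, and condition on an exploration that yields such a tree. The remaining pairing is uniform, and $v+2$ half-edges at vertices of the tree are still unpaired. The probability that they contain at least $r$ pairs is at most
\[
 \binom{v+2}{r}\Bigl(\frac{v+2}{n}\Bigr)^r\le2^{v+2}n^{-r/5}.
\]
So $G$ has a connected subgraph with $v$ vertices and cycle rank at least $r$ with probability at most $n\,8^{v+1}n^{-r/5}$. For $r\ge15+15(v+1)/\log_2n$, this is at most $n^{-2}$. Summing over $v$, we see that with probability at least $1-1/n$ every connected subgraph with $v\le n^{4/5}-2$ vertices has cycle rank less than $15+15(v+1)/\log_2n$.

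Consider a component of a subgraph as in (b), with $v$ vertices. If it is not a tree, then it has at least $v$ edges and $v>2L$. Its cycle rank is then at most
\[
 \frac{15v}{2L}+\frac{30v}{20L}=\frac{9v}L.
\]
Summing over the components proves (b).

\section{A single Hoeffding statistic}\label{sec:single}
We recall why~\eqref{eq:single} holds. For nonnegative functions $g_1,\ldots,g_n$ on $[n]$, every stirring permutation satisfies the inequality of~\cite{CLL,BCLM},
\[
 \EE\prod_kg_k(\sigma(k))^{1/2}\le\prod_k\bigl(\EE g_k(\sigma(k))\bigr)^{1/2}.
\]
To see this, condition on $\calF_{N-1}$ in~\eqref{eq:network}. Only two factors depend on $\eps_N$, so the Cauchy--Schwarz inequality lets us remove the last swap and replace each $g_k$ by $(1-p_N)g_k+p_Ng_k\circ\theta_N$. Induction on $N$ and a passage to the limit give the claim.

For $R=\{r\}$ and $\lambda\ge0$, take $g_k(x)=e^{2\lambda r_{kx}}$. Since $\log z\le z-1$ and $\abs{r_{kx}}\le1$,
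\[
 \log\EE e^{\lambda(S-\EE S)}\le\frac12\sum_k\EE\bigl(e^{2\lambda r_{k\sigma(k)}}-1-2\lambda r_{k\sigma(k)}\bigr)\le\frac12(e^{2\lambda}-1-2\lambda)\,\EE\Sigma_R^2.
\]
The Chernoff bound now gives~\eqref{eq:single}.

\end{document}
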